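# On Misspecified Error Laws in Bayesian Functional Clustering: Consistency in a Window of Grid Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian mixtures tend to overestimate the number of clusters, particularly when the error distribution is wrong. We show that, for functional data, a suitable grid size can remove this problem. We study Dirichlet and Pitman–Yor mixtures of Gaussians with a common unstructured covariance, under a conjugate reference prior with sufficiently diffuse cluster means. The data are $n$ curves observed at $m$ points, from a fixed number of groups of comparable size. The errors need not be Gaussian. After whitening, they need more than four moments, bounded marginal densities and a norm bound; every nondegenerate log-concave law qualifies. Suppose that $A_0n/\log n\le m\le\gamma n$, where $\gamma<1$ and $A_0$ is a large constant. If an explicit separation index tends to $+\infty$, the posterior recovers the number of groups and all but a vanishing fraction of the labels. If the index tends to $-\infty$, the posterior merges groups. The order $n/\log n$ cannot be lowered: below a small multiple of it, a single group with a fixed non-Gaussian error marginal is split.

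## 1 Introduction

Functional clustering looks for a few typical shapes in a collection of curves, such as growth trajectories or brain signals. Dirichlet process mixtures are a common tool because they return a posterior distribution for the number of groups together with the labels. This paper asks when that distribution can be trusted if neither the covariance nor the law of the errors is known.

In fixed dimension, the known answers are mostly negative. With a correct kernel and fixed hyperparameters, Dirichlet and Pitman–Yor mixtures are inconsistent for the number of clusters (Miller and Harrison, 2013, 2014). For Dirichlet location mixtures with a large enough concentration parameter, that number grows like $\log n$ (Ascolani, 2026). A random or shrinking concentration parameter helps in certain well-specified models (Ascolani et al., 2023; Ohn and Lin, 2023). With a wrong kernel, however, even a prior on the number of components typically gives a diverging posterior (Cai et al., 2021), and robust proposals such as that of Miller and Dunson (2019) modify Bayes' rule. High dimension brings its own difficulty: for fixed $n$ and diverging dimension, the posterior can collapse onto a trivial partition whatever the truth (Chandra et al., 2023).

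For curves, Iwashige et al. (2025) argued that the error model matters more than the partition prior. They compared single Gibbs updates under true and working Gaussian errors, and showed that the updates agree when the two covariances are very close in operator norm. They left open whether the posterior partition is consistent once correlated errors are modelled. Variational methods with structured error dependence have since been developed (Lee et al., 2026; Xian, 2026).

We make two contributions. The first is to settle this consistency question for the conjugate model with a learned, unstructured covariance and diffuse cluster means, while allowing the error *law* to be wrong. The errors are subject to moment, density and norm conditions, and the number of groups is fixed. For $m$ between a large multiple of $n/\log n$ and a fraction of $n$, one explicit index decides whether the groups are recovered or merged, except when it stays bounded. On coarser grids, non-Gaussian errors split a single group. We know of no earlier consistency theorem for the number of clusters that combines an ordinary Dirichlet or Pitman–Yor posterior, fixed hyperparameters, an unknown covariance and a misspecified kernel family.

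The second contribution is a rule for the grid size. For log-concave error processes with continuous covariance, a large multiple of $n/\log n$ points suffices whenever the mean curves are continuous and their differences lie outside the reproducing kernel Hilbert space of the errors. This is the condition for perfect *supervised* classification of Gaussian curves (Delaigle and Hall, 2012; Berrendero et al., 2018).

The likelihood that we analyse is a Bayesian form of the determinant criterion of Friedman and Rubin (1967). The closest frequentist work is that of Davis et al. (2021), who proved optimal label recovery for two symmetric Gaussian components with unknown covariance when $m\log n=o(n)$. They also treated several components under a transportation-cost inequality. Their number of components is given, whereas here all partitions compete, including those with nearly $n$ blocks.

Section 2 describes the model. Section 3 states the results for coarse and fine grids, and Section 4 applies them to the choice of grid. Section 5 discusses limitations. The Supplementary Materials contain the posterior computation and all proofs.

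## 2 Bayesian Functional Clustering

We observe curves $y_i(x)=\theta^*_{z_i^*}(x)+\varepsilon_i(x)$ at common points $x_1,\dots,x_m$. In vector form,
$$
y_i=\theta^*_{z_i^*}+\varepsilon_i\in\mathbb R^m,\qquad i=1,\dots,n. \tag{1}
$$
The labels are nonrandom and define a partition $\rho^*$ into groups $G_1,\dots,G_{K^*}$. Throughout, $K^*$ is fixed and $|G_l|\ge wn$ for a fixed $w>0$. The grid, the means and the error laws may depend on $n$, and all limits are as $n\to\infty$.

For a partition $\rho$ with blocks $\mathcal B_1,\dots,\mathcal B_K$ of sizes $n_1,\dots,n_K$, the assumed model is
$$
y_i\sim\mathcal N(\theta_k,\Sigma)\ \ (i\in\mathcal B_k),\qquad \theta_k\sim\mathcal N(\eta,g\Sigma),\qquad p(\eta,\Sigma)\propto(\det\Sigma)^{-(m+1)/2},\qquad \rho\sim\pi. \tag{2}
$$
Here $g\ge1$ controls the prior spread of the cluster means. Let $Y$ have rows $y_i^\top$, and put $\omega(s)=s/(1+gs)$. For $x\in\mathbb R^n$, define the quadratic form
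$$
Q_\rho(x)=\min_{\mu\in\mathbb R^K,\ \eta\in\mathbb R}\Big\{\sum_k\sum_{i\in\mathcal B_k}(x_i-\mu_k)^2+\frac1g\sum_k(\mu_k-\eta)^2\Big\}.
$$
It equals the within-block sum of squares plus $\min_\eta\sum_k\omega(n_k)(\bar x_{\mathcal B_k}-\eta)^2$. Define the matrix $S_\rho$ by $u^\top S_\rho u=Q_\rho(Yu)$, and set
$$
\Omega(\rho)=\log\Big\{\frac1n\sum_k\omega(n_k)\prod_k(1+gn_k)\Big\}.
$$
If $m\le n-1$ and the errors are independent with densities, the posterior is almost surely proper, and
$$
\Pi(\rho\mid Y)\propto\pi(\rho)\,e^{-m\Omega(\rho)/2}(\det S_\rho)^{-(n-1)/2}. \tag{3}
$$
This distribution is unchanged by invertible affine transformations of the observations. The shape of the error covariance therefore cannot distort it. What remains misspecified is the Gaussian form of the errors.

## 3 Consequences of Misspecified Error Laws

The effect of this misspecification depends on
$$
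\lambda=\frac mn\log(gn).
$$
By (3), each additional cluster of size proportional to $n$ costs about $n\lambda/2$ in log posterior. Splitting a non-Gaussian group can gain a multiple of $n$. Thus $\lambda$ measures the protection against spurious splits.

**Assumption 1 (Partition prior).** For some $b>0$ and all large $n$, every partition satisfies
$$
n^{-bK}\le\pi(\rho)\,\frac{n!}{\prod_kn_k!}\le n^{bK},
$$
and the partition into singletons has prior probability $o(n^{-b})$.

The Pitman–Yor prior with fixed $\delta\in[0,1)$ and $\alpha>-\delta$ satisfies this assumption, as one sees from
$$
\pi(\rho)=\frac{\prod_{j=1}^{K-1}(\alpha+j\delta)}{(\alpha+1)_{n-1}}\prod_k(1-\delta)_{n_k-1}.
$$
The case $\delta=0$ is the Dirichlet process.

### 3.1 Coarse grids

**Theorem 1.** *Let Assumption 1 hold, with $K^*=1$ and $m\le n-1$. Suppose that the errors are i.i.d. with a density. Suppose also that, for some vectors $u_n$, the variable $u_n^\top\varepsilon_1$ has a fixed non-Gaussian law with finite positive variance. There is $a_0>0$, depending only on this law, such that $\lambda\le a_0$ implies*
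$$
\Pi(K=1\mid Y)\xrightarrow{p}0.
$$

The condition on $u_n$ holds, for instance, if every grid contains a fixed point at which the error is non-Gaussian with finite variance. Learning the covariance is thus not enough when $m$ is a small multiple of $n/\log n$ and $g\le n$.

### 3.2 Fine grids

We now describe the error laws for which a finer grid repairs the posterior.

**Assumption 2 (Errors).** The errors are independent. There are constants $M\ge1$ and $p>4$, and positive definite matrices $C_y$, such that $\xi_i=C_y^{-1/2}\varepsilon_i$ satisfy the following.

- (a) $E|u^\top\xi_i|^p\le M^p$ for every unit vector $u$.
- (b) For every $m\times k$ matrix $U$ with orthonormal columns, $U^\top\xi_i$ has a density bounded by $M^k$.
- (c) $\mathrm{pr}(\max_i\|\xi_i\|\le M\sqrt m)\to1$.

We say that the errors have *exponential tails* if, in addition, $E\exp(|u^\top\xi_i|/M)\le2$ for every unit $u$.

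The matrix $C_y$ is arbitrary and is not used by the procedure. The errors need not be identically distributed, so the groups may have different error laws and comparable but unequal covariances. The next proposition gives two broad classes.

**Proposition 1.** *Let $m\ge n/\log n$, and let the errors be i.i.d. and centred with nonsingular covariance matrix $C_y$.*

- (i) *If their law is log-concave, Assumption 2 holds with exponential tails, $p=5$ and an absolute constant $M$.*
- (ii) *Let $\varepsilon_1(x)=\sum_j\zeta_jf_j(x)$, where $\sum_jf_j(x)^2<\infty$ and the $\zeta_j$ are independent with mean zero and variance one. Suppose that their densities and $p$th absolute moments are bounded by $M_0$, for some $p>4$. Then Assumption 2 holds with $M=M(M_0,p)$.*

Part (ii) allows skewed, multimodal and polynomially tailed scores.

**Assumption 3 (Grid size and prior spread).** For a fixed $\gamma<1$,
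$$
A_0\,\frac n{\log n}\le m\le\gamma n,\qquad g_0\le g\le n.
$$

The constants $A_0=A_0(M,p,\gamma)\ge1$ and $g_0=g_0(M,p,\gamma,w)\ge1$ are supplied by the proof. In particular, $g$ may be fixed, and $A_0$ depends on neither the number of groups nor their sizes.

It remains to measure separation. For a partition $\mathcal P$ of the labels $\{1,\dots,K^*\}$, let
$$
B_{\mathcal P}=\sum_{l<l'\text{ in one part of }\mathcal P}(\theta_l^*-\theta_{l'}^*)(\theta_l^*-\theta_{l'}^*)^\top.
$$
Let $B$ be the same sum over all pairs, and put $\Gamma=C_y+B/(gn)$. The second term of $\Gamma$ is the inflation of the fitted covariance caused by the conjugate prior. Define
$$
\Delta^2=\min_{l\ne l'}(\theta_l^*-\theta_{l'}^*)^\top\Gamma^{-1}(\theta_l^*-\theta_{l'}^*),\qquad D(\mathcal P)=\log\det(I+\Gamma^{-1}B_{\mathcal P}),
$$
and the separation index
$$
\Lambda=\min_{|\mathcal P|<K^*}\big\{D(\mathcal P)-(K^*-|\mathcal P|)\lambda\big\}.
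$$
For $K^*=1$, set $\Delta=\Lambda=\infty$. Otherwise,
$$
\log(1+\Delta^2)-(K^*-1)\lambda\le\Lambda\le\log(1+\Delta^2)-\lambda. \tag{4}
$$
When $K=K^*$, let $d(\rho,\rho^*)$ be the number of misassigned curves under the best matching of blocks to groups.

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that $\Lambda\to\infty$. Then $\Delta\to\infty$ and, for every sequence $L_n\to\infty$,*
$$
\Pi\big(K=K^*,\ d(\rho,\rho^*)\le nL_n\Delta^{-p}\mid Y\big)\xrightarrow{p}1.
$$
*If the errors have exponential tails, $nL_n\Delta^{-p}$ can be replaced by $ne^{-c\Delta}$, for some $c=c(M,p,\gamma,w)>0$.*

*In particular, $\Pi(\rho=\rho^*\mid Y)\xrightarrow{p}1$ if also $\Delta^p/n\to\infty$, or if the tails are exponential and $\Delta/\log n\to\infty$.*

Theorem 2 counts every occupied block, including singletons, and involves no pruning or tempering. It applies to every prior satisfying Assumption 1, even though the prior number of clusters grows like a power of $n$ in the Pitman–Yor case. For $K^*=1$, Theorems 1 and 2 together locate the transition at the order $n/\log n$, for errors covered by both.

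The separation condition is nearly necessary for this posterior.

**Theorem 3.** *Let Assumptions 1–3 hold, with $K^*\ge2$ and $\Lambda\to-\infty$. There is $\kappa>0$ such that*
$$
\Pi(\text{some block contains at least }\kappa n\text{ curves from each of two groups}\mid Y)\xrightarrow{p}1.
$$

The cost that suppresses spurious clusters is also charged to genuine ones. A grid that is too fine for the available separation therefore causes under-clustering.

## 4 Remedy: Choosing the Grid Size

At the lower end of the window, $\lambda$ is bounded. By (4), it is then enough that the separation diverges, however slowly.

**Corollary 1.** *Let Assumption 1 hold. Suppose that the errors are i.i.d. copies of a centred process on a compact interval, with a continuous, strictly positive definite covariance function, and that their grid values satisfy (i) or (ii) of Proposition 1. Let $\theta_1^*,\dots,\theta^*_{K^*}$ be fixed continuous functions whose pairwise differences lie outside the reproducing kernel Hilbert space of that covariance function. Take grids with mesh tending to zero and*
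$$
A_0\,n/\log n\le m=O(n/\log n),\qquad g_0\le g\le n.
$$
*Then, for every $t>0$,*
$$
\Pi\big(K=K^*,\ d(\rho,\rho^*)\le tn\mid Y\big)\xrightarrow{p}1.
$$

Here one may take $\gamma=1/2$, so $A_0$ is an absolute constant for log-concave errors. The choices $m=\lceil A_0n/\log n\rceil$ and $g=\log n$ then give a single procedure that is consistent for all log-concave models in the corollary. It needs no knowledge of the covariance, its smoothness, the error law, the number of groups or their proportions.

When the separation grows polynomially, the upper end of the window can be found exactly.

**Corollary 2.** *Let Assumptions 1–3 hold, with $K^*\ge2$, $g$ fixed and $m/n\to\bar\gamma\in[0,1)$. Let the $\theta_l^*$ be i.i.d. $\mathcal N(0,C_\theta)$, independent of the errors. Suppose that, for some $a>0$, the eigenvalues of $C_y^{-1}C_\theta$ lie within constant factors of $j^{a-1}$, $j=1,\dots,m$.*

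- (i) *If $\bar\gamma<a$, the conclusion of Corollary 1 holds. If the errors also have exponential tails, then $\Pi(\rho=\rho^*\mid Y)\xrightarrow{p}1$.*
- (ii) *If $\bar\gamma>a$, the conclusion of Theorem 3 holds.*

Proposition 1 of Iwashige et al. (2025) considers eigenvalues $j^{-2\nu-1}$ for $C_y$ and $j^{-\kappa}$ for $C_\theta$. With common eigenvectors, this gives $a=2\nu+2-\kappa$ in their notation. The region $a>0$, in which they show that the log determinant ratio diverges, is therefore one in which a consistent window exists.

## 5 Discussion

The results support the view that the error model matters more than the partition prior. They also show that, for model (2) on a suitable grid, the error model need not be correct.

There are several limitations. The model requires $m<n$, so densely observed curves must be thinned. The proofs use the conjugate reference prior, and do not cover an independent Gaussian process prior on the means. Assumption 2(c) excludes errors with an unbounded random amplitude, such as Student $t$ processes. We have not computed $A_0$ or $g_0$, and we report no finite-sample experiments. Finally, the theorems concern the posterior, and say nothing about the mixing time of a sampler. The exact constant at the lower end of the window remains open.

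## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika* 110, 551–558.

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *J. Amer. Statist. Assoc.* 113, 1210–1218.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. *Proc. ICML*, 1158–1169.

Chandra, N. K., Canale, A. and Dunson, D. B. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. *J. Mach. Learn. Res.* 24.

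Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *J. R. Stat. Soc. B* 74, 267–286.

Friedman, H. P. and Rubin, J. (1967). On some invariant criteria for grouping data. *J. Amer. Statist. Assoc.* 62, 1159–1178.

Guédon, O., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2017). On the interval of fluctuation of the singular values of random matrices. *J. Eur. Math. Soc.* 19, 1469–1505. arXiv:1509.02322.

Iwashige, F., Wakayama, T., Sugasawa, S. and Hashimoto, S. (2025). On misspecified error distributions in Bayesian functional clustering: consequences and remedies. arXiv:2510.17215.

Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.

Lee, S., Jeong, N. and Jeong, S. (2026). Adaptive functional clustering with structured dependence via variational inference. arXiv:2608.29619.

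Miller, J. W. and Dunson, D. B. (2019). Robust Bayesian inference via coarsening. *J. Amer. Statist. Assoc.* 114, 1113–1125.

Miller, J. W. and Harrison, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. *Adv. Neural Inf. Process. Syst.* 26.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* 15, 3333–3370.

Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. *Bernoulli* 29, 1195–1218.

Paouris, G. (2006). Concentration of mass on convex bodies. *Geom. Funct. Anal.* 16, 1021–1049.

Paulsen, V. I. and Raghupathi, M. (2016). *An Introduction to the Theory of Reproducing Kernel Hilbert Spaces*. Cambridge University Press.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* 2015, 9594–9617.

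Xian, C. (2026). Variational inference for functional data clustering via Dirichlet process mixtures with correlated errors. arXiv:2609.04853.

---

# Supplementary Materials

## S1 Posterior Computation

Let $Z$ be the $n\times K$ membership matrix of $\rho$, and let $V=I+gZZ^\top$. Given $(\rho,\eta,\Sigma)$, the matrix $Y$ is matrix normal with row covariance $V$ and column covariance $\Sigma$. Moreover,
$$
\det V=\prod_k(1+gn_k),\qquad \mathbf 1^\top V^{-1}\mathbf 1=\sum_k\omega(n_k),\qquad Q_\rho(x)=\min_\eta(x-\eta\mathbf 1)^\top V^{-1}(x-\eta\mathbf 1).
$$
Integrating first over $\eta$ and then over $\Sigma$ gives (3).

Let $T$ be the centred total scatter matrix, which is $S_\rho$ for the one-block partition. We normalize the posterior weights as
$$
P(\rho)=\pi(\rho)e^{\mathcal L(\rho)/2},\qquad \mathcal L(\rho)=-m\Omega(\rho)-(n-1)\log\frac{\det S_\rho}{\det T}.
$$
Then $\mathcal L=0$ both for the one-block partition and for the partition into singletons.

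Let $X=(\mathbf 1,Y)$, and let $R$ project onto the orthogonal complement of its column space. The two Schur complements of
$$
\begin{pmatrix}X^\top X&\sqrt g\,X^\top Z\\ \sqrt g\,Z^\top X&I+gZ^\top Z\end{pmatrix}
$$
give $\det V\det(X^\top V^{-1}X)=\det(X^\top X)\det(I+gZ^\top RZ)$. Also, $\det(X^\top V^{-1}X)=(\mathbf 1^\top V^{-1}\mathbf 1)\det S_\rho$ and $\det(X^\top X)=n\det T$. Hence
$$
\mathcal L(\rho)=(n-1-m)\Omega(\rho)-(n-1)\log\det(I+gZ^\top RZ). \tag{S1}
$$
Once $R$ has been computed, a collapsed Gibbs sampler needs only determinants of size at most $K+1$. The projection $R$ also underlies the Max-Cut program of Davis et al. (2021).

## S2 Proofs

### Proof of Theorem 1

Let $X_i$ be $u_n^\top\varepsilon_i$, standardized to mean zero and variance one. Let $N_i$ be independent standard normal variables. By characteristic functions, $X_1+N_1$ is not Gaussian, so its entropy is less than that of $\mathcal N(0,2)$. Its mutual information with $X_1$ is therefore less than $\frac12\log2$. Also,
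$$
E\,\mathrm{var}(X_1\mid X_1+N_1)\le E\{X_1-(X_1+N_1)/2\}^2=\tfrac12.
$$
Let $q_i$ record which of $k$ intervals partitioning $\mathbb R$ contains $X_i+N_i$. By data processing and martingale convergence, we can choose the intervals so that
$$
\delta_0:=-\tfrac12\log v-I(X_1;q_1)>0,\qquad v=E\,\mathrm{var}(X_1\mid q_1).
$$
Here $v>0$, because every interval has positive probability given $X_1$.

Let $\rho(q)$ be the partition induced by $q=(q_1,\dots,q_n)$, and let $\nu(q)$ be the conditional probability of $q$ given the data. Write $H$ for Shannon entropy. Assumption 1, Stirling's formula and the law of large numbers give, in joint probability,
$$
\frac{\log\pi(\rho(q))}n\to-H(q_1),\qquad \frac{\log\nu(q)}n\to-H(q_1\mid X_1),\qquad \frac{u_n^\top S_{\rho(q)}u_n}{u_n^\top Tu_n}\to v.
$$
Since $S_\rho\preceq T$, the last ratio bounds $\det S_{\rho(q)}/\det T$ from above. Further, $\Omega(\rho(q))\le k\log(1+gn)$. Take $a_0=\delta_0/k$. If $\lambda\le a_0$, then $P(\rho(q))\ge\nu(q)e^{n\delta_0/4}$ with joint probability tending to one.

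Thus, with probability tending to one over the data, this inequality holds on a set of $\nu$-measure at least $1/2$. Each partition comes from at most $k^k$ label vectors, so $\sum_\rho P(\rho)\ge e^{n\delta_0/4}/(2k^k)$. The one-block partition has weight at most one. ∎

### Proof of Proposition 1

(i) The vector $\xi_i$ and its orthogonal marginals are isotropic and log-concave. The lemma of Borell (1974) gives $E\exp(|u^\top\xi_i|/C)\le2$ for unit $u$, and hence (a). The slicing theorem (Klartag and Lehec, 2025), in its equivalent form for measures, bounds an isotropic log-concave density on $\mathbb R^k$ by $C^k$. This is (b). Paouris (2006) proved that $\mathrm{pr}(\|\xi_i\|>C\sqrt m)\le e^{-\sqrt m}$, which gives (c) by a union bound. All these constants are absolute.

(ii) We have $\xi_1=O\zeta$, where $O$ has $m$ orthonormal rows in $\ell^2$. Rosenthal's inequality gives (a). By Theorem 1.1 of Rudelson and Vershynin (2015), a $k$-dimensional orthogonal projection of independent variables with densities bounded by $M_0$ has density at most $(CM_0)^k$. Such a bound passes to weak limits, so truncating the series gives (b).

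Lemma B.26 of Bai and Silverstein (2010), applied to the rank-$m$ projection $O^\top O$ after truncation and followed by Fatou's lemma, gives $E\big|\|\xi_1\|^2-m\big|^{p/2}\le C(M_0,p)\,m^{p/4}$. Hence $\mathrm{pr}(\max_i\|\xi_i\|^2>2m)=O(nm^{-p/4})\to0$. ∎

### Notation for Theorems 2 and 3

By affine invariance, take $C_y=I$. Let $\Xi$ have rows $\xi_i^\top$, and let $Z_*$ be the true membership matrix. Write $\mathcal V$ for the span of the columns of $\Xi$ and $Z_*$; it contains the columns of $X$. A set used as a subscript restricts a vector or matrix to those rows.

Constants $C,c>0$ depend only on $(M,p,\gamma)$. Constants $C_*,c_*>0$ may also depend on $w$, and hence on $K^*\le1/w$. None depends on $g$ or $n$. Further dependence is shown by a subscript, and $n$ is always taken large enough. Put
$$
\gamma_1=\frac{1-\gamma}4,\qquad \beta=\frac12+\frac2p\in\Big(\frac4p,1\Big),\qquad \varphi(s)=s\Big(\frac ns\Big)^\beta,\qquad \ell(s)=m\log(1+gs).
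$$
The function $\varphi$ is increasing, and $\log\binom ns\le s\log(en/s)\le\varphi(s)/\beta$.

A partition is *moderate* if $K\le\gamma_1n/K^*$. Its *cells* are the nonempty sets $\mathcal B_k\cap G_l$, and $\sigma$ denotes the partition into cells. In each group, call one largest cell *principal*, and define
$$
F(\rho)=\sum_{A\text{ nonprincipal}}\varphi(|A|),\qquad \Phi(\rho)=KK^*m+F(\rho).
$$
Write $W_\rho$ for the within-block scatter matrix of $Y$, and put $W_*=W_{\rho^*}$ and $S_*=S_{\rho^*}$. The matrices $W_\sigma$ and $W_*$ are unchanged when $Y$ is replaced by $\Xi$.

A partition is determined by its table of cell sizes and the members of its nonprincipal cells. There are at most $(n+1)^{KK^*}$ tables with $K$ blocks. Therefore, with
$$
h(\rho)=\sum_{A\text{ nonprincipal}}\frac{|A|}n\log\frac{en}{|A|}+\frac{4KK^*\log(n+1)}n,
$$
we have
$$
\sum_\rho e^{-\Phi(\rho)/\beta}\le\sum_\rho e^{-nh(\rho)}\le n^{-2}. \tag{S2}
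$$

For $\kappa>0$, link two labels if some block contains at least $\kappa n$ members of each of the two groups. Let $\mathcal P_\rho$ be the partition of the labels into connected components. Call $\rho$ *pure* if there are no links.

We work on the event, of probability tending to one, on which the conclusions of Lemmas S1–S5 hold.

### Proof of Theorem 2

**Step 1: partitions with many blocks.** By Lemma S5, the nonmoderate partitions have total weight at most $e^{-m/2}+o(n^{-b})$. The one-block partition has weight at least $n^{-b}$. Their posterior probability therefore tends to zero.

**Step 2: localization.** Let $\rho$ be moderate. Let $F'(\rho)$ be the sum of $\varphi(|A|)$ over all cells except one largest cell in each *block*. Bounding each block's multinomial coefficient by a product of binomial coefficients gives
$$
\prod_kn_k!\le e^{F'/\beta}\prod_A|A|!\le e^{F'/\beta}\prod_l|G_l|!.
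$$
Thus $\log\{\pi(\rho)/\pi(\rho^*)\}\le F'/\beta+b(K+K^*)\log n$. Since $1/(2g)\le\omega(s)\le1/g$ for $s\ge1$, we also have
$$
m\{\Omega(\rho)-\Omega(\rho^*)\}\ge\sum_k\ell(n_k)-K^*\ell(n)-m\log(2K^*).
$$

Set $\Psi(\rho)=2\log\{P(\rho)/P(\rho^*)\}+2\Phi(\rho)/\beta$. By (S2), a family on which $\Psi\le x$ has total weight at most $e^{x/2}P(\rho^*)$. The preceding bounds and Lemma S4 give
$$
\Psi(\rho)\le C_1(KK^*m+F+F')-(n-1)U+K^*\ell(n)-\sum_k\ell(n_k). \tag{S3}
$$
Here $C_1=C_1(M,p,\gamma)$, and $U$ is any of the values allowed in that lemma. We set $A_0=16(C_1+1)$.

Call a block *large* if $n_k\ge\tau n$, and *small* otherwise. Let $L\le1/\tau$ be the number of large blocks, and let $t$ be the total size of the small ones. If $g_0$ is large and $\tau$ is small, every small block satisfies
$$
C_1K^*\{m+2\varphi(n_k)\}\le\ell(n_k)/2.
$$
Indeed, $C_1K^*m\le\ell(1)/4$ for large $g_0$. For $s\le\sqrt n$ we have $\varphi(s)=o(m)$. For $\sqrt n<s<\tau n$ we have $\ell(s)\ge n/2$ and $\varphi(s)\le\tau^{1-\beta}n$.

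Large blocks satisfy $\ell(n_k)\ge\ell(n)-m\log(1/\tau)$. Let $F_L$ be $F+F'$ minus twice the sum of $\varphi(|A|)$ over the cells in small blocks. Then $F_L\le2K^*\tau^{-\beta}n$, and (S3) becomes
$$
\Psi(\rho)\le C_1F_L+C_{*,\tau}\,m-(n-1)U-(L-K^*)\ell(n)-\frac12\sum_{\text{small}}\ell(n_k). \tag{S4}
$$
Note that $\ell(n)\ge m\log n\ge A_0n$. There are three cases.

*Case 1: $t\ge wn/2$.* By concavity of $\ell$,
$$
\sum_{\text{small}}\ell(n_k)\ge\frac w{2\tau}\ell(\tau n)\ge\frac w{4\tau}\ell(n).
$$
Taking $U=-C_*$ gives $\Psi\le\ell(n)\{C_*\tau^{-\beta}+K^*+o(1)-w/(8\tau)\}$. Since $\beta<1$, we can fix $\tau=\tau(M,p,\gamma,w)$ so that $\Psi\le-n$.

From now on, $\kappa\le\tau w/2$ is any sufficiently small fixed number. If $t<wn/2$, each group $G_l$ has a cell $A_l$ of size at least $\kappa n$ in a large block. Labels in different parts of $\mathcal P_\rho$ use different blocks, so $L\ge|\mathcal P_\rho|$.

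*Case 2: $t<wn/2$ and $\rho$ is not pure.* Take $U=D(\mathcal P_\rho)-C_{*,\kappa}$. Since $\ell(n)=(n-1)\lambda+O(\log n)$, (S4) gives
$$
\Psi\le C_{*,\kappa}n-(n-1)\Lambda\le-n.
$$

*Case 3: $t<wn/2$ and $\rho$ is pure.* Now $L\ge K^*$, and we can take $U=-2$. In each large block, all cells but the largest have size less than $\kappa n$. The sum of $\varphi$ over these cells is at most $K^*\tau^{-1}\kappa^{1-\beta}n\le n$.

Since principal cells are largest in their groups, $F$ is at most the sum of $\varphi$ over all cells other than $A_1,\dots,A_{K^*}$. The remaining $L-K^*$ large blocks each have one largest cell, which contributes at most $\varphi(n)=n$. Hence $F_L\le(2+L-K^*)n$. Using the value of $A_0$ and the subadditivity of $\ell$, we obtain
$$
\Psi\le(2C_1+2)n+C_*m-\tfrac12(L-K^*)\,m\log n-\tfrac12\ell(t). \tag{S5}
$$
The first two terms sum to at most $\{1/8+o(1)\}m\log n$. If $L>K^*$ or $t>\sqrt n$, the last two terms sum to at most $-\frac14m\log n$, so $\Psi\le-n$.

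The posterior therefore concentrates on pure partitions with exactly $K^*$ large blocks and $t\le\sqrt n$. Label the large blocks so that block $l$ contains $A_l$. The set $\mathcal I$ of curves lying in a wrong large block has size at most $K^{*2}\kappa n$.

**Step 3: removal of the small blocks.** Consider such a partition with $j\ge1$ small blocks, whose union is $\mathcal T$. Form $\rho'$ by moving each curve in $\mathcal T$ to the large block of its true group.

Fix $u$, and let $(\mu,\eta)$ attain $Q_\rho(Yu)$. Use the large-block coordinates $\bar\mu$ of $\mu$, and the same $\eta$, as a trial point for $Q_{\rho'}(Yu)$. The residuals change only on $\mathcal T$, where the new residuals equal those of $x=Yu-Z_*\bar\mu\in\mathcal V$. Outside $\mathcal I\cup\mathcal T$, the vector $x$ equals the old residual. Since $\varphi(|\mathcal T|)\le m$, Lemma S2(c) gives
$$
\|x_{\mathcal T}\|^2\le C_*\frac mn\|x\|^2\le C_*\frac mn\|x_{(\mathcal I\cup\mathcal T)^c}\|^2\le C_*\frac mnQ_\rho(Yu).
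$$
Thus $S_{\rho'}\preceq(1+C_*m/n)S_\rho$. The form $Q_\rho(x)-\|x\|^2$ depends only on the block sums of $x$, so $S_{\rho'}-S_\rho$ has rank at most $2K^*+j$. It follows that
$$
\log\det S_{\rho'}-\log\det S_\rho\le C_*jm/n.
$$

Also, $\Omega(\rho)-\Omega(\rho')\ge j\log(1+g)-C_*$ and $\pi(\rho)/\pi(\rho')\le n^{b(2K^*+j)}|\mathcal T|!$. Therefore
$$
2\log\frac{P(\rho)}{P(\rho')}\le jm\{C_*-\log(1+g)\}+O(j\log n+\sqrt n\log n)\le-m,
$$
provided that $g_0$ is large. At most $(n+1)^{2\sqrt n}=e^{o(m)}$ partitions give the same $\rho'$. Summing over $\rho'$ shows that the posterior probability of these partitions tends to zero. This proves $\Pi(K=K^*\mid Y)\xrightarrow{p}1$, and completes the proof when $K^*=1$.

**Step 4: the labels.** Let $K^*\ge2$; then $\Delta\to\infty$ by (4). Fix $L_0\ge1$, and put
$$
\psi(d)=d(L_0n/d)^{2/p},\qquad\text{or}\qquad\psi(d)=d\log^2(e^2L_0n/d)\ \text{ under exponential tails}.
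$$
We add the event of Lemma S6, whose probability is at least $1-C_*/L_0-o(1)$. By decreasing $\kappa$, we can make $\psi(d)/n$ smaller than any given constant for all $d\le K^{*2}\kappa n$.

Consider a remaining partition with $d=|\mathcal I|\ge1$, and write $Z=Z_*+E$. Put $M_\rho=g^{-1}I+Z^\top RZ$ and $M_*=M_{\rho^*}$. By Lemma S2(c), every $x$ in the column space of $X$ satisfies $\|x_{\mathcal I}\|^2\le(1-c_*)\|x\|^2$. Hence $\|Rf\|^2\ge c_*\|f\|^2$ for every $f$ supported on $\mathcal I$. With $r=RZ_*v$, we get
$$
v^\top M_\rho v=v^\top M_*v+2r^\top Ev+\|REv\|^2\ge v^\top M_*v-C_*\|r_{\mathcal I}\|^2+c_*\|Ev\|^2.
$$
Lemma S6 and the bound $\|r\|^2\le v^\top M_*v$ now give $M_\rho\succeq\{1-C_*\psi(d)/n\}M_*+c_*E^\top E$. Consequently,
$$
\log\frac{\det M_\rho}{\det M_*}\ge-C_*\frac{\psi(d)}n+\log\{1+c_*\operatorname{tr}(M_*^{-1}E^\top E)\}.
$$

To bound the trace, take any $u$ and set $v_l=u^\top(\theta_l^*-\theta_1^*)$. Then $RZ_*v=-R\Xi u$, so Lemma S1 gives
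$$
v^\top M_*v\le u^\top Bu/g+Cn\|u\|^2\le Cn\,u^\top\Gamma u.
$$
Each nonzero row of $E$ is a difference $e_l-e_{l'}$ of coordinate vectors, and
$$
(e_l-e_{l'})^\top M_*^{-1}(e_l-e_{l'})\ge\sup_{u\ne0}\frac{\{u^\top(\theta_l^*-\theta_{l'}^*)\}^2}{Cn\,u^\top\Gamma u}\ge\frac{\Delta^2}{Cn}.
$$
The trace is thus at least $cd\Delta^2/n$.

All block sizes lie in $[wn/2,n]$ and differ from the group sizes by at most $d$. Therefore $n|\Omega(\rho)-\Omega(\rho^*)|\le C_*d$ and $\log\{\pi(\rho)/\pi(\rho^*)\}\le C_*d+2bK^*\log n$. There are at most $\binom ndK^{*d}\le e^{C_*\psi(d)}$ partitions with this value of $d$, and $\psi(d)\ge\psi(1)\ge\log^2n$. By (S1), their total weight divided by $P(\rho^*)$ is at most
$$
\exp\Big\{C_*\psi(d)-\frac{n-1}2\log\Big(1+\frac{c_*d\Delta^2}n\Big)\Big\}.
$$

If $c_*d\Delta^2\ge n$, this is at most $e^{-n/4}$ by the choice of $\kappa$. Otherwise it is at most $e^{-\psi(d)}$ as soon as $\psi(d)/d$ is less than a small multiple of $\Delta^2$. The latter holds when $d\ge C_*L_0n\Delta^{-p}$, or, under exponential tails, when $d\ge e^2L_0ne^{-c_*\Delta}$. These bounds sum to $o(1)$ over $d\le n$. Since $L_0$ is arbitrary and $\Delta\to\infty$, both rates follow. Exact recovery follows when the bound on $d$ is less than one. ∎

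### Proof of Theorem 3

Step 1 and Cases 1 and 3 above do not use the condition on $\Lambda$. Fix $\kappa$ as in Step 2. By Case 1 and (S5), the moderate pure partitions have total weight at most $e^{C_*n}P(\rho^*)$.

Let $\mathcal P$ attain the minimum in $\Lambda$, and let $\rho_{\mathcal P}$ merge the true groups according to $\mathcal P$. Assumption 1 gives $\pi(\rho_{\mathcal P})\ge e^{-C_*n}$. Also,
$$
m\{\Omega(\rho^*)-\Omega(\rho_{\mathcal P})\}\ge(K^*-|\mathcal P|)\ell(n)-C_*m.
$$
The last assertion of Lemma S4 then gives
$$
2\log\{P(\rho_{\mathcal P})/P(\rho^*)\}\ge-C_*n-(n-1)\Lambda.
$$
Since $\Lambda\to-\infty$, the pure partitions have vanishing posterior probability. ∎

### Proof of Corollary 1

Proposition 1 gives Assumption 2, and $\lambda$ is bounded. By (4) and Theorem 2, it suffices to show that $\Delta\to\infty$ when $K^*\ge2$.

Write $C_y(\cdot,\cdot)$ for the covariance function. A function $f$ belongs to its reproducing kernel Hilbert space if and only if, for some finite $L$,
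$$
\Big\{\sum_ju_jf(t_j)\Big\}^2\le L\sum_{j,k}u_ju_kC_y(t_j,t_k)
$$
for all finite sets of points and coefficients (Paulsen and Raghupathi, 2016, Theorem 3.11). For $f=\theta_l^*-\theta_{l'}^*$ and any $L$, choose points and coefficients that violate this inequality. By continuity, the violation persists when the points are moved to their nearest grid points, for large $n$. For the resulting vector $u$, we have $u^\top Bu/(gn)\to0$. Hence $\liminf\Delta^2\ge L$, and $L$ is arbitrary. ∎

### Proof of Corollary 2

Let $S=C_y^{-1/2}C_\theta C_y^{-1/2}$. Then $\operatorname{tr}S\asymp m^a$ and $\operatorname{tr}(S^2)=o\{(\operatorname{tr}S)^2\}$. By Chebyshev's inequality, the Gram matrix of the whitened means, divided by $\operatorname{tr}S$, tends in probability to the identity.

Work in whitened coordinates. With probability tending to one, $\Gamma$ is comparable to $\{1+m^a/(gn)\}I$ on the span of the mean differences. The matrix $B_{\mathcal P}$ has its range in that span, and has $K^*-|\mathcal P|$ nonzero eigenvalues, each of order $m^a$. Thus $\Delta^2\asymp\min(m^a,gn)$ and
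$$
D(\mathcal P)-(K^*-|\mathcal P|)\lambda=(K^*-|\mathcal P|)\{\min(a,1)-\bar\gamma+o(1)\}\log n.
$$
Since $\bar\gamma<1$, the result follows from Theorems 2 and 3, applied conditionally on the means. ∎

## S3 Technical Lemmas

Assumptions 2 and 3 are in force, with the notation introduced for Theorems 2 and 3.

**Lemma S1.** *With probability tending to one, $\max_i\|\xi_i\|\le M\sqrt m$ and*
$$
\|\Xi_{\mathcal I}\|_{\rm op}^2\le C\{m+\varphi(|\mathcal I|)\}\quad\text{for all nonempty }\mathcal I\subset\{1,\dots,n\}.
$$
*In particular, $\|\Xi\|_{\rm op}^2\le C_0n$, where $C_0=C_0(M,p)$.*

*Proof.* We use Theorem 2.1, Case 1, of Guédon et al. (2017), with their parameters set to $\sigma=p\beta/2$, $\lambda=1$, $\tau=M^p$ and $t=\sqrt m$. It applies to independent vectors satisfying Assumption 2(a). With $M'=\max_i\|\xi_i\|$, it states that for each $k\le n$,
$$
\max_{|\mathcal I|\le k}\|\Xi_{\mathcal I}\|_{\rm op}\le C\big\{M'+(M'\sqrt m)^{1/2}+\varphi(k)^{1/2}\big\},
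$$
except with probability at most $C(n^{-1}+n^2m^{-p/2})^{1/2}$, provided that this quantity is small. It is polynomially small because $p>4$. Take a union bound over $k=n$ and the powers of two below $n$, and apply Assumption 2(c). ∎

**Lemma S2.** *There is $c_0=c_0(M,p,\gamma)\in(0,e^{-1}]$ with the following properties.*

(a) *Let $O$ be a fixed orthogonal projection in $\mathbb R^n$ of rank at least $m+\gamma_1n$. Let $t_1^2\le\dots\le t_m^2$ be the eigenvalues of $\Xi^\top O\Xi/n$. For $0<t\le c_0$ and $j\le m$,*
$$
\mathrm{pr}(t_j\le t,\ \|\Xi\|_{\rm op}^2\le C_0n)\le t^{\gamma_1nj/2}.
$$

*Moreover, with probability tending to one, the following hold for all sets $\mathcal J$ with $|\mathcal J^c|\le\min(\gamma_1,w/2)\,n$ and all nonempty sets $\mathcal I$.*

(b) *$\|(\Xi u+Z_*v)_{\mathcal J}\|^2\ge c_*n(\|u\|^2+\|v\|^2)$ for all $u,v$.*

(c) *Every $x\in\mathcal V$ satisfies $\|x_{\mathcal J}\|^2\ge c_*\|x\|^2$ and $\|x_{\mathcal I}\|^2\le C_*\{m+\varphi(|\mathcal I|)\}\|x\|^2/n$.*

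*Proof.* Part (a) is a standard net and volume argument. On the stated event, some $m\times j$ matrix $U$ with orthonormal columns satisfies $\|O\Xi U\|_{\rm op}\le t\sqrt n$. These matrices have a $t$-net in operator norm with at most $(3/t)^{mj}$ elements. For some element $U_1$ of the net, every column of $\Xi U_1$ lies in
$$
\{x\in\mathbb R^n:\ \|Ox\|\le Ct\sqrt n,\ \|x\|\le C\sqrt n\}.
$$
A ball of radius $s\sqrt n$ in dimension $k\le n$ has volume at most $(2\pi s^2)^{k/2}e^{n/2}$. The displayed set therefore has volume at most $C^nt^{m+\gamma_1n}$. The density of $\Xi U_1$ is at most $M^{nj}$. The probability is thus at most $(C^nt^{\gamma_1n})^j$, which proves (a) for small $c_0$.

For (b), let $O$ project onto the vectors supported on $\mathcal J$ and orthogonal to the columns of $Z_*$. Its rank is at least $m+\gamma_1n$. Apply (a) with $j=1$ and a constant $t$ satisfying $t^{\gamma_1/2}\le1/4$. A union bound over the at most $2^n$ sets gives $\|(\Xi u+Z_*v)_{\mathcal J}\|^2\ge cn\|u\|^2$. Combining this with $\|(Z_*v)_{\mathcal J}\|^2\ge wn\|v\|^2/2$ and $\|\Xi u\|^2\le C_0n\|u\|^2$ proves (b). Part (c) follows from (b), Lemma S1 and $|\mathcal I|\le\varphi(|\mathcal I|)$. ∎

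**Lemma S3.** *With probability tending to one, every moderate partition satisfies*
$$
\log\det W_*-\log\det W_\sigma\le C\Phi(\rho)/n.
$$

*Proof.* The within-cell projection has rank at least $(1-\gamma_1)n\ge m+\gamma_1n$. Let $t_1^2\le\dots\le t_m^2$ be the eigenvalues of $W_\sigma/n$. By Lemma S2(a), a union bound and (S2), with probability tending to one,
$$
t_j\ge\min\big[c_0,\ \exp\{-2h(\rho)/(\gamma_1j)\}\big]
$$
for all moderate $\rho$ and all $j$. Only indices $j<2h/\gamma_1$ can have $t_j<c_0$. Hence
$$
\sum_j\log_+(c_0/t_j)\le Ch\log(e+h).
$$

The function $f(x)=x\log(e+x)$ is convex and increasing, with $f(0)=0$ and $f(x+y)\le C\{f(x)+f(y)\}$. By Jensen's inequality, its value at the first term of $h$ is at most
$$
\sum_{A\text{ nonprincipal}}\frac{|A|}nf\Big(\log\frac{en}{|A|}\Big)\le\frac{CF}n.
$$
Its value at the second term is at most $CKK^*(\log n)^2/n$. Thus $f(h)\le C\Phi/n$.

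Let $H=W_*-W_\sigma\succeq0$, and let $A^l$ be the principal cell of $G_l$. Lemma S1 gives $\|\bar\xi_A\|^2\le C\{m+\varphi(|A|)\}/|A|$, and this bound decreases with $|A|$. Therefore
$$
\operatorname{tr}H\le\sum_l\sum_{A\subset G_l,\ A\ne A^l}|A|\,\|\bar\xi_A-\bar\xi_{A^l}\|^2\le C\Phi.
$$
Form $\widetilde W$ by raising all eigenvalues of $W_\sigma$ below $c_0^2n$ to that value. Since $W_*\preceq\widetilde W+H$,
$$
\log\det W_*\le\log\det\widetilde W+\frac{\operatorname{tr}H}{c_0^2n}=\log\det W_\sigma+2\sum_j\log_+\frac{c_0}{t_j}+\frac{\operatorname{tr}H}{c_0^2n}.
$$
The result follows. ∎

**Lemma S4.** *Fix $\kappa>0$. On the events of Lemmas S1–S3, every moderate partition satisfies*
$$
\log\det S_\rho-\log\det S_*\ge-C\Phi(\rho)/n+U,
$$
*both for $U=-C_*$ and for $U=D(\mathcal P_\rho)-C_{*,\kappa}$. If there are cells $A_l\subset G_l$, $l=1,\dots,K^*$, of size at least $\kappa n$ and in distinct blocks, one may also take $U=-2$. Finally, for every partition $\mathcal P$ of the labels,*
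$$
\log\det S_{\rho_{\mathcal P}}-\log\det S_*\le D(\mathcal P)+C_*.
$$

*Proof.* We repeatedly use the fact that $\det(W+cN)\ge c^k\det(W+N)$ when $W\succ0$, $0<c\le1$, and $N\succeq0$ has rank at most $k$.

Let $O_*$ and $O_\sigma$ project onto the vectors that are constant on groups and on cells, respectively. Define $N_\rho$ by $u^\top N_\rho u=Q_\rho(O_*Yu)$. It has rank less than $K^*$, and $S_*=W_*+N_{\rho^*}$. We have
$$
Q_\rho(x)=\|x-O_\sigma x\|^2+Q_\rho(O_\sigma x),\qquad Q_\rho(O_*x)\le2Q_\rho(O_\sigma x)+2\|(O_\sigma-O_*)x\|^2,
$$
where the inequality uses $0\le Q_\rho(x)\le\|x\|^2$. With $H=W_*-W_\sigma$, these give
$$
W_*+N_\rho/2\preceq S_\rho+2H. \tag{S6}
$$
Since $S_\rho\succeq W_\sigma$, Lemma S3 gives
$$
\frac{\det(S_\rho+2H)}{\det S_\rho}\le\frac{\det(W_\sigma+2H)}{\det W_\sigma}\le\Big(\frac{\det W_*}{\det W_\sigma}\Big)^2\le e^{C\Phi/n}. \tag{S7}
$$

Define $\widehat B$ and $\widehat B_{\mathcal P}$ by replacing the $\theta^*_l$ with the sample means of the groups. The Cauchy–Schwarz inequality gives $(x_i-x_j)^2\le(2+2g)Q_\rho(x)$ for all $i,j$. If $x$ is constant on groups, with values $v_l$, then each link between $l$ and $l'$ gives $Q_\rho(x)\ge\kappa n(v_l-v_{l'})^2/2$. Chaining the links, we obtain
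$$
N_\rho\succeq c_*\widehat B/g,\qquad N_\rho\succeq c_{*,\kappa}\big(\widehat B/g+n\widehat B_{\mathcal P_\rho}\big). \tag{S8}
$$
Conversely, take each $\mu_k$ in the definition of $Q$ to be the mean of one group in that block, and take $\eta=\mu_1$. This gives
$$
N_{\rho^*}\preceq\widehat B/g,\qquad N_{\rho_{\mathcal P}}\preceq\widehat B/g+n\widehat B_{\mathcal P}. \tag{S9}
$$

Lemmas S1 and S2(b) give $c_*nI\preceq W_*\preceq CnI$ and $\|\bar\xi_{G_l}\|\le C_*$. Hence, up to constant factors in the positive semidefinite order,
$$
W_*+\widehat B/g\asymp n\Gamma,\qquad W_*+\widehat B/g+n\widehat B_{\mathcal P}\asymp n(\Gamma+B_{\mathcal P}).
$$
By the Courant–Fischer theorem, the generalized eigenvalues of the left-hand pair and of the right-hand pair agree up to constant factors. For each pair, all but the largest $K^*$ equal one. Thus
$$
\Big|\log\frac{\det(W_*+\widehat B/g+n\widehat B_{\mathcal P})}{\det(W_*+\widehat B/g)}-D(\mathcal P)\Big|\le C_*.
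$$
Together with (S6)–(S9), this gives the first two values of $U$. It also gives the final assertion, since $S_{\rho_{\mathcal P}}=W_*+N_{\rho_{\mathcal P}}$.

For $U=-2$, put $s=1/K^*$ and $x=Yu$. Keeping only the cells $A_l$ and their blocks gives
$$
Q_\rho(O_\sigma x)\ge\min_\eta\sum_l\omega(|A_l|)(\bar x_{A_l}-\eta)^2.
$$
On the other hand,
$$
u^\top N_{\rho^*}u\le\frac{1+s}g\min_\eta\sum_l(\bar x_{A_l}-\eta)^2+\frac{1+1/s}g\sum_l(\bar x_{G_l}-\bar x_{A_l})^2.
$$
The last sum is at most $u^\top Hu/(\kappa n)$, and $1/g\le(1+s)\omega(|A_l|)$ for large $n$. Hence $N_{\rho^*}\preceq(1+s)^2(S_\rho-W_\sigma)+H$, so
$$
W_*+(1+s)^{-2}N_{\rho^*}\preceq S_\rho+2H.
$$
The left side has determinant at least $(1+s)^{-2K^*}\det S_*\ge e^{-2}\det S_*$. Now apply (S7). ∎

**Lemma S5.** *If $g_0$ is large enough, then with probability tending to one, every nonmoderate partition satisfies $\mathcal L(\rho)\le-(n-K)m$.*

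*Proof.* Put $r=n-K$ and $\gamma_*=\gamma_1/K^*$. The case $r=0$ is an identity, so assume that $1\le r\le(1-\gamma_*)n$. Let $m'=m-K^*$, and fix an $m\times m'$ matrix $U_0$ with orthonormal columns orthogonal to all the $\theta_l^*$. Set
$$
\bar r=\max(r,m'),\qquad q=\lceil(1-\gamma_*/2)\min(r,m')\rceil.
$$
We first show that, with probability tending to one, for all these partitions and all $x>0$,
$$
\log\det(I+xU_0^\top W_\rho U_0)\ge q\log(1+c_*x\bar r). \tag{S10}
$$

Write $W_\rho=Y^\top OO^\top Y$, where $O$ has $r$ orthonormal columns supported on the curves in nonsingleton blocks. There are at most $2r$ such curves. Take a fixed $\bar r\times q$ submatrix $G$ of $O^\top\Xi U_0$ or of its transpose. By interlacing and Minkowski's determinant inequality, (S10) follows if $\det(G^\top G)\ge(c_*\bar r)^q$.

The matrix $G$ depends on at most $2r$ rows of $\Xi U_0$, each with density at most $M^{m'}$. On the event $\max_i\|\xi_i\|\le M\sqrt m$, their joint density is at most $C^{rm'}$ times the standard Gaussian density. Under the Gaussian law, $\det(G^\top G)$ is a product of $q$ independent $\chi^2_k$ variables with $k\ge\gamma_*\bar r/2$.

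Put $s=\gamma_*\bar r/8$. For large $n$, each factor satisfies
$$
E(\chi_k^2)^{-s}=2^{-s}\,\frac{\Gamma(k/2-s)}{\Gamma(k/2)}\le(k/4)^{-s}\le s^{-s},
$$
where $\Gamma(\cdot)$ is the gamma function. By Markov's inequality, the Gaussian probability that $\det(G^\top G)\le(ts)^q$ is at most $t^{sq}$. Since $sq\ge c_*rm'$, a small constant $t$ makes the true probability, on the norm event, at most $e^{-rm'}$. There are at most $n^{2r}$ partitions with a given $r$. A union bound proves (S10).

Next, let $e_{(k)}=\mathbf 1_{\mathcal B_k}/\sqrt{n_k}$, and define
$$
J=I-\sum_k(1-n_k^{-1})e_{(k)}e_{(k)}^\top,\qquad u^\top T_\rho u=\min_\eta(Yu-\eta\mathbf 1)^\top J(Yu-\eta\mathbf 1).
$$
Then $T_\rho\preceq T$. Since $(1+g)\omega(n_k)\ge1$, we also have $(1+g)S_\rho\succeq T_\rho+gW_\rho$.

Let $U_X$ be an orthonormal basis matrix for the column space of $X$. Schur complements give $\det T_\rho/\det T=(n/K)\det(U_X^\top JU_X)$. Apply Jensen's inequality in an eigenbasis of $U_X^\top JU_X$, and then Lemma S2(c), to obtain
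$$
\log\frac{\det T_\rho}{\det T}\ge\operatorname{tr}\{U_X^\top(\log J)U_X\}\ge-\frac{C_*}n\sum_k\{m+\varphi(n_k)\}\log n_k\ge-\frac{C_*rm}n.
$$
The last inequality uses $\log n_k\le n_k-1$, $\varphi(n_k)\le n_kn^\beta$ and $n^\beta\log n=o(m)$.

All generalized eigenvalues of $(T_\rho+gW_\rho,T_\rho)$ are at least one. Restricting this pair to the range of $U_0$ can therefore only decrease its determinant ratio. Since $YU_0=\Xi U_0$, we have $U_0^\top T_\rho U_0\preceq C_0nI$. By (S10),
$$
\log\frac{\det(T_\rho+gW_\rho)}{\det T_\rho}\ge q\log(1+c_*g\bar r/n).
$$
Finally, $e^{\Omega(\rho)}=\sum_k(n_k/n)\prod_{j\ne k}(1+gn_j)\ge(1+g)^{K-1}$. Combining these bounds gives
$$
\mathcal L(\rho)\le rm\log(1+g)+C_*rm-(n-1)\,q\log(1+c_*g\bar r/n).
$$

Since $\bar r/n\le1-\gamma_*$, concavity gives
$$
\log(1+c_*g\bar r/n)\ge\frac{\bar r}{(1-\gamma_*)n}\log\{1+c_*(1-\gamma_*)g\}.
$$
Also, $q\bar r\ge(1-\gamma_*/2)rm'$. After adjusting $c_*$, we conclude that
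$$
\mathcal L(\rho)\le rm\big\{\log(1+g)+C_*-(1+\gamma_*/4)\log(1+c_*g)\big\}.
$$
The expression in braces is at most $-1$ for all $g\ge g_0$, if $g_0$ is large enough. ∎

**Lemma S6.** *Let $\psi$ be as in Step 4 of the proof of Theorem 2. With probability at least $1-C_*/L_0-o(1)$, every vector $r=RZ_*v$ and every nonempty set $\mathcal I$ satisfy*
$$
\|r_{\mathcal I}\|^2\le C_*\psi(|\mathcal I|)\,\|r\|^2/n.
$$

*Proof.* Regress $Z_*v$ on $X$ with row $i$ deleted; the reduced design has full column rank almost surely. Let $x^{(i)}\in\mathbb R^n$ be the residual vector obtained by applying the fitted coefficients to all rows. The leave-one-out identity gives $r_i=R_{ii}x_i^{(i)}$, with $0\le R_{ii}\le1$. Moreover, the restriction of $x^{(i)}$ to the other rows has norm at most $\|r\|$.

Write $x^{(i)}=\Xi u+Z_*v'$, where $-u$ is the fitted slope. As $v$ varies, $u$ stays in a subspace of dimension at most $K^*$ that depends only on the other rows. Let $\chi_i$ be one plus the norm of the projection of $\xi_i$ onto this subspace. Lemma S2(b) gives $c_*n(\|u\|^2+\|v'\|^2)\le\|r\|^2$. Hence
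$$
|r_i|\le C_*\chi_i\|r\|/\sqrt n\qquad\text{for all }v.
$$

By independence and Assumption 2(a), $E\chi_i^p\le C_*$. Thus $\sum_i\chi_i^p\le L_0n$ except with probability $C_*/L_0$. Hölder's inequality then gives $\sum_{i\in\mathcal I}\chi_i^2\le\psi(|\mathcal I|)$.

Under exponential tails, $E\exp\{\chi_i/(K^*M)\}\le2e$. The sum of these exponentials is therefore at most $L_0n$, except with probability $2e/L_0$. Jensen's inequality for the function $x\mapsto\log^2(e^2x)$, which is concave on $[1,\infty)$, gives $\sum_{i\in\mathcal I}\chi_i^2\le C_*\psi(|\mathcal I|)$. ∎
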